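# Extreme Patterns for a Fixed Teacher and a Subexponential Zone Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cover showed that a random separable dichotomy of N patterns in general position in d dimensions has about 2d extreme patterns. In his model the dichotomy is drawn for the training set itself. This paper treats the case in which it is drawn for an arbitrarily large population in general position, of which the training set is a random sample. For every such population and every N, the expected number of extreme patterns is at most e^{O(√d)}. Any prescribed test pattern is ambiguous with probability at most e^{O(√d)}/N.

The geometrical result behind these bounds is a zone theorem with subexponential dependence on the dimension. For any number of hyperplanes in general position, the cells that meet one further hyperplane have, on the average, at most e^{O(√d)} times as many faces of each dimension as a cube. The resulting bound (3+o(1))^d on the average total number of faces has the best possible base. An example shows that the factor e^{O(√d)} in the bounds on extreme patterns and ambiguity cannot be lowered below (d−1)(d−2). Whether a polynomial suffices is left open.

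## I. Definitions and History of the Problem

Patterns and weight vectors are elements of E^d, where d ≥ 2. A set of vectors is in *general position* if any d or fewer of them are linearly independent.

A finite set R of patterns determines the hyperplanes x^⊥, x ∈ R. The components of the complement of their union are the *cells* of R. They are open convex cones, one for each homogeneously linearly separable dichotomy of R. The empty set has the single cell E^d. For N ≥ 1 patterns in general position, the number of cells is [1]

$$C(N,d)=2\sum_{k=0}^{d-1}\binom{N-1}{k}. \tag{1}$$

Fix a separable dichotomy of R. A pattern y ≠ 0 is *ambiguous* if two solution vectors give it opposite signs, or equivalently if the cell of the dichotomy meets y^⊥. A pattern of R is *extreme* if it is ambiguous with respect to the other labeled patterns. The extreme patterns correspond to the facets of the cell, and their inequalities imply all the others. The cells that meet y^⊥ form the *zone* of y.

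Cover [1] took the C(N,d) dichotomies to be equally likely. He found that a new pattern is then ambiguous with probability about d/N for large N, and that about 2d patterns are extreme, whatever the configuration. He concluded that an unlimited training set should be storable in a finite memory.

In that model, however, a new dichotomy is drawn for each N. A machine being trained faces one teacher and a growing sample. If the teacher is a random separable dichotomy of a large population, the cells of the sample are far from equally likely. Each is weighted by the number of population cells inside it, and large cells may have many facets. The question is whether Cover's conclusions survive, still with no assumption on the configuration beyond general position.

The answer rests on the following theorem. For a set A of d−1 independent patterns, let w_A be a nonzero vector orthogonal to A. Its sign will not matter. Throughout,

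$$\Gamma_d = K\,d^{15}e^{12\sqrt d}, \tag{2}$$

where K is a sufficiently large absolute constant. In particular Γ_d ≥ 4d.

**Theorem 1:** Let X be a set of N+d−1 patterns in general position in E^d, where N ≥ 0, and let y ≠ 0. Choose a (d−1)-element subset A of X uniformly at random, and label the other N patterns by the sign of w_A·x. Then y is ambiguous with probability at most Γ_d/(N+1).

For fixed d this is a form of the zone theorem. That theorem was proved in the plane in [2], [3], and in all dimensions by Edelsbrunner, Seidel, and Sharir [4]. The sharp planar constant is found in [5]; see also [6]. Extensions appear in [7]–[9]. In this literature the dimension is treated as a constant, and the induction of [4] gives up a constant factor at each dimension. It therefore gives nothing for a training set whose size is subexponential in the number of weights. I know of no published subexponential bound.

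On the statistical side, abstaining on ambiguous patterns is the reliable learning of Rivest and Sloan [10] and the selective classification of El-Yaniv and Wiener [11]. The related disagreement coefficient is due to Hanneke [12]. Bounds polynomial in d are known for uniform patterns on a sphere [12], [13] and, asymptotically, for smooth densities [14]. The results below assume no regularity of the distribution, and instead average over the teacher.

The proof uses three known ideas:

- the insertion argument of [4];
- Lawrence's count of the orthants met by a convex set [15];
- an inequality between the face numbers of a simple polytope, of the kind proved by Nikulin [16] and Khovanskii [17].

The Dehn–Sommerville relations, on which the last rests, were applied to arrangements in [7]. The new steps are to combine these ideas in one system of linear inequalities, to run the induction on faces of dimension about √d, and to reverse one of the inequalities by means of an exact averaging identity.

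Sections II and III prove Theorem 1. Section IV derives the zone theorem, Section V returns to generalization and storage, and Section VI gives a lower bound.

## II. Counting Active Cells

In this section X is a set of M = N+d−1 patterns, N ≥ 1, and X ∪ {y} is in general position. For A ⊂ X put

$$L_A=\{w: w\cdot x=0 \text{ for all } x\in A\}.$$

Let S ⊂ A with |A| ≤ d−1, and let R ⊂ X∖A. A cell of R is *(A,S)-active* if it meets both L_A and L_S ∩ y^⊥. Let n(A,S;R) be the number of such cells. This number does not increase when S is enlarged.

**Lemma 1:** If |A| ≤ d−2 and g ∈ X∖(A∪R), then

$$n(A,S;R\cup\{g\})-n(A,S;R)\le n(A\cup\{g\},S\cup\{g\};R). \tag{3}$$

*Proof:* The hyperplane g^⊥ divides a cell C into at most two pieces. If C is not active, neither piece is active.

If both pieces are active, then each of the convex sets C ∩ L_A and C ∩ L_S ∩ y^⊥ has points on both sides of g^⊥. Both sets then meet g^⊥, so C is counted on the right of (3). ∎

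Let C be a cell of R that meets L_A. Call a set D ⊂ R a *face* of C in L_A if some vector of L_{A∪D} satisfies strictly the inequalities of C that belong to R∖D. For c ≤ d−1−|A|, let f^c(C,A) be the number of faces with |D| = c. These correspond to the faces of codimension c of the closure of C ∩ L_A.

**Lemma 2:** For |A|+c ≤ d−1,

$$\sum_{C\ (A,S)\text{-active}} f^c(C,A)=\sum_{\substack{D\subset R\\|D|=c}}\ \sum_{D'\subset D} n(A\cup D,\,S\cup D';\,R\setminus D). \tag{4}$$

*Proof:* First, an open convex set U ⊂ E^c meets as many open orthants as it meets coordinate subspaces, counting all 2^c such subspaces [15]. To see this, let U_1 be the projection of U along the last coordinate, and let U_2 be its section by the last coordinate hyperplane. By convexity, the number of orthants met by U is the sum of the corresponding numbers for U_1 and U_2. The same recursion holds for coordinate subspaces. Both counts equal 1 when c = 0 and U is nonempty.

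Now fix D, and fix a cell C_0 of R∖D that meets L_{A∪D}. Each of the 2^c choices of signs on D cuts from C_0 a cell of R that meets L_A and has D as a face. Every pair (C,D) on the left of (4) arises exactly once in this way.

Such a cell is active exactly when its signs on D are attained in the set C_0 ∩ L_S ∩ y^⊥. Since S ∪ D ∪ {y} is independent, the map w ↦ (w·x)_{x∈D} takes this set to an open convex subset of E^c. The number of active cells obtained from C_0 is therefore the number of D' ⊂ D for which C_0 meets L_{S∪D'} ∩ y^⊥. Summing over C_0 and D gives (4). ∎

**Lemma 3:** Suppose that C meets L_A, that dim L_A = i+c+1, and that 1 ≤ i ≤ c+1. Then

$$(c-i+2)\,f^{c+1}(C,A)\le 2i\,f^{c}(C,A). \tag{5}$$

*Proof:* Put j = i+c. If |R| ≤ j, then every subset of R is a face. In that case (c+1)f^{c+1} = (|R|−c)f^c ≤ i f^c, which implies (5).

Otherwise the closure of C ∩ L_A is a cone over a simple j-dimensional polytope. Its h-vector satisfies h_k = h_{j−k} ≥ 0 [18, Ch. 8], and

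$$f^c=\sum_k \binom ki h_k,\qquad f^{c+1}=\sum_k\binom k{i-1}h_k .$$

Pairing the terms k and j−k shows that

$$\sum_k (k-j/2)\binom{k}{i-1}h_k\ge0 .$$

Consequently

$$i f^c=\sum_k (k-i+1)\binom k{i-1}h_k\ \ge\ (j/2-i+1)f^{c+1},$$

which is (5). ∎

These lemmas will now be averaged. Write (M)_k = M(M−1)⋯(M−k+1). For i, b ≥ 0 with i+b ≤ d−1, and for 0 ≤ t ≤ 1, define

$$Q_{i,b}(t)=\sum E\,n(A,S;R). \tag{6}$$

The sum runs over all ordered (d−1−i)-tuples of distinct patterns of X. Here A is the set of entries of the tuple, and S is the set of its first b entries. The random set R contains each element of X∖A independently with probability t. Thus L_A has dimension i+1, and Q_{i,b} is a polynomial in t.

For i+c+b ≤ d−1 put

$$Q^{(c)}_{i,b}=2^{-c}\sum_{l=0}^c\binom cl Q_{i,b+l},\qquad u^{(c)}_{i,b}(t)=\frac{i!\,Q^{(c)}_{i,b}(t)}{(M)_{d-1}\,t^{\,i}}. \tag{7}$$

For any function F of R, the derivative of E F(R) with respect to t is

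$$\sum_g E\,[F(R\cup\{g\})-F(R\setminus\{g\})].$$

Apply Lemma 1, and place g at the front of the tuple. This gives

$$Q'_{i,b}\le Q_{i-1,b+1},\qquad i\ge1. \tag{8}$$

Next sum (4) over the tuples of length d−1−i−c and take expectations. A given D lies in R with probability t^c. A pair (D,D') with |D'| = l corresponds to l!(c−l)! longer tuples. Hence

$$\sum E\sum_{C\text{ active}}f^c(C,A)=\frac{(2t)^c}{c!}\,Q^{(c)}_{i,b}(t). \tag{9}$$

Finally, apply Lemma 3 to each active cell, and evaluate both sides by (9). After the normalization (7), the result is

$$(c-i+2)\,u^{(c+1)}_{i-1,b}\le (c+1)\,u^{(c)}_{i,b},\qquad 1\le i\le c+1. \tag{10}$$

## III. The Subexponential Bound

The classical zone theorem will be used only in bounded dimension. It states that for ρ affine hyperplanes in E^k, the cells crossed by another hyperplane have O(ρ^{k−1}) faces in total, with a constant depending on k [4]. The following consequence is what is needed.

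**(Z)** There is an absolute constant K_0 with this property. If 2 ≤ m ≤ 7, and ρ ≥ 1 patterns together with y are in general position in E^m, then the cells in the zone of y have at most K_0ρ^{m−2} faces in total.

To obtain (Z), slice the cells by the two hyperplanes w·y = ±1. The slices of the cells in the zone are unbounded. Each is therefore crossed by one of the hyperplanes bounding a large box.

*Proof of Theorem 1:* The bound is trivial for N < 4d, so assume N ≥ 4d. Ambiguity is preserved under small changes of y, so we may also assume that X ∪ {y} is in general position. Let α be the probability in the theorem.

Suppose first that d ≤ 6. If y is ambiguous for the set A, then by Lemma 1's setting and the construction in Lemma 2, A is a face of some cell in the zone of y. By (Z) there are at most K_0M^{d−2} such sets among the $\binom M{d-1}$. This proves the theorem for d ≤ 6. From now on d ≥ 7.

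*Step 1: Three relations.* Put τ = 2d/N ≤ 1/2. For i+c+b ≤ d−1 define

$$V(i,c,b)=2\tau^2+\int_\tau^1 t\,u^{(c)}_{i,b}(t)\,dt. \tag{11}$$

If y is ambiguous with respect to X∖A, then n(A,∅;R) ≥ 1 for every R ⊂ X∖A. Hence $u^{(0)}_{0,0}\ge\alpha$, and

$$V(0,0,0)\ge 3\alpha/8. \tag{12}$$

Whenever the terms are defined, the following relations hold:

$$V(i,c+1,b)=\tfrac12\,[\,V(i,c,b)+V(i,c,b+1)\,], \tag{13}$$

$$V(i-1,c+1,b)\le \frac{c+1}{c-i+2}\,V(i,c,b),\qquad 1\le i\le c+1, \tag{14}$$

$$V(i,c,b)\le \frac{i}{i-2}\,V(i-1,c,b+1),\qquad i\ge3. \tag{15}$$

Relation (13) is Pascal's rule. Relation (14) follows from (10), because the factor is at least 1.

To prove (15), write $u=u^{(c)}_{i,b}$ and $v=u^{(c)}_{i-1,b+1}$. By (8), (t^i u)' ≤ i t^{i−1}v. Multiplying by t^{2−i} gives

$$(t^2u)'+(i-2)\,tu\le i\,tv .$$

Integration gives

$$(i-2)\int_\tau^1 tu\,dt\le i\int_\tau^1 tv\,dt+\tau^2u(\tau).$$

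Thus (15) follows once it is known that u(τ) ≤ 4.

For |A| = d−1−i, the set X∖A has N+i elements. By (1), the expected number of all cells of R that meet L_A is, at t = τ, at most

$$2\sum_{l=0}^{i}\binom{N+i}{l}\tau^l\le 4\binom{N+i}{i}\tau^i .$$

The inequality holds because the ratio of each term to the next is at most i/(Nτ) ≤ 1/2. Since

$$(M)_{d-1}=(M)_{d-1-i}\;i!\binom{N+i}{i},$$

definition (7) gives u(τ) ≤ 4.

*Step 2: Moving in both directions.* Let i ≥ 2, c ≥ i², and i+c+1+b ≤ d−1. Put κ_i = e^{3/(i−1)}. Then

$$\frac{c+1}{c-i+1}\cdot\frac{i+1}{i-1}\le\Big(1+\frac1{i-1}\Big)\Big(1+\frac2{i-1}\Big)\le\kappa_i. \tag{16}$$

Apply (14) and then (15), each with i+1 in place of i. This gives

$$V(i,c+1,b)\le\kappa_i\,V(i,c,b+1). \tag{17}$$

By (13) and (17),

$$V(i,c,b)=2V(i,c+1,b)-V(i,c,b+1)\le(2-1/\kappa_i)\,V(i,c+1,b).$$

Since 2 − 1/κ_i ≤ κ_i,

$$V(i,c,b)\le\kappa_i\,V(i,c+1,b). \tag{18}$$

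Thus c can be lowered by (17) or raised by (18), at a cost of κ_i in either case.

*Step 3: The path.* By (7), V(0,0,0) ≤ 64 V(0,6,0). Two applications of (14) then give

$$V(0,0,0)\le 80\,V(2,4,0). \tag{19}$$

Let s be the largest integer with s+s² ≤ d−1, so that 2 ≤ s ≤ √d. Starting from the triple (2,4,0), proceed as follows.

1) For i = 2, …, s−1, use (18) to pass from (i, i², 0) to (i, (i+1)²+1, 0). Then use (14) to pass to (i+1, (i+1)², 0).

2) Use (18) to pass from (s, s², 0) to (s, d−1−s, 0). Then use (17) to return to c = s². Since d−1−s ≤ (s+1)², each direction takes at most 2s+1 moves.

3) For i = s−1, …, 2, use (15) to lower the first index from i+1 to i. Then use (17) to lower c from (i+1)² to i².

Every triple visited has sum at most d−1. From the turning point onward the sum equals d−1, so the path ends at (2, 4, d−7).

At most 4i+5 moves are associated with each value of i, and by (16) each of them costs at most κ_i. The logarithm of the total cost is therefore at most

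$$\sum_{i=2}^s\frac{3(4i+5)}{i-1}\le 12s+27(1+\ln s).$$

Hence

$$V(2,4,0)\le e^{27}d^{27/2}e^{12\sqrt d}\,V(2,4,d-7). \tag{20}$$

*Step 4: The end of the path.* For (i,c,b) = (2,4,d−7), the tuples in (9) have length d−7, and S = A. The active cells therefore form the zone of y in the seven-dimensional space L_A. By (9) and (Z),

$$\frac{(2t)^4}{4!}\,Q^{(4)}_{2,d-7}(t)\le (M)_{d-7}\,K_0\,E|R|^5 .$$

Here |R| is binomial with mean (N+6)t. For t ≥ τ this mean lies between 1 and 2Nt, so E|R|^5 is at most a constant times (Nt)^5. Also (M)_{d−1} ≥ (M)_{d−7}N^6. It follows that

$$u^{(4)}_{2,d-7}(t)\le \frac{K_1}{Nt}$$

for an absolute constant K_1. Since 2τ² ≤ 2d/N,

$$V(2,4,d-7)\le (K_1+2d)/N. \tag{21}$$

Combining (12), (19), (20), and (21) gives α ≤ Γ_d/(N+1) for a suitable K. ∎

*Remark:* The insertion argument loses a factor of about 1+2/i in (15). The polytope inequality loses about 1+i/c in (14). Keeping i bounded, as in [4], loses a constant factor per dimension. The choice i ≈ √c balances the two losses and is the source of the exponent √d.

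## IV. Complexity of a Zone

A cell in E^d is a cone over a (d−1)-dimensional polytope. A cube of that dimension has $2^c\binom{d-1}{c}$ faces of codimension c, and 3^{d−1} faces in all.

**Theorem 2 (Zone Theorem):** Let X consist of M ≥ d patterns, and let X ∪ {y} be in general position in E^d. For 0 ≤ c ≤ d−1, the average number of faces of codimension c of a cell in the zone of y is at most

$$3\,\Gamma_d\,2^c\binom{d-1}{c}. \tag{22}$$

The average total number of faces is therefore at most Γ_d 3^d. For fixed d and M → ∞, this average is at least (1−o(1))3^{d−2} for every such configuration.

*Proof:* By (1), applied inside y^⊥, the zone has C(M,d−1) cells. Again write M = N+d−1.

Choose a (d−1)-set A uniformly, sample R from X∖A at rate t, and label R by w_A. Let α(t) be the probability that y is ambiguous. Conditioning on A ∪ R and applying Theorem 1 gives

$$\alpha(t)\le\Gamma_d\,E\frac1{|R|+1}\le\frac{\Gamma_d}{(N+1)t}.$$

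Since (M)_{d−1} = (N+1)(M)_{d−2}, it follows that

$$Q_{0,0}(t)\le 2(M)_{d-1}\,\alpha(t)\le 2\Gamma_d(M)_{d-2}/t. \tag{23}$$

Now let |A| = d−2 and R ≠ ∅. The cells of R divide the plane L_A into sectors. Each sector has two boundary rays, and each ray bounds two sectors. Hence there are no more active sectors than rays bounding active sectors.

Such a ray lies on L_{A∪{g}} for some g ∈ R, and y is ambiguous with respect to the labels it gives to R∖{g}. Allowing also for the case R = ∅, we obtain

$$Q_{1,0}(t)\le (M)_{d-2}+2t(M)_{d-1}\,\alpha(t)\le3\Gamma_d(M)_{d-2}.$$

By (8) and monotonicity in S, Q'_{i,0} ≤ Q_{i−1,0}. Also Q_{i,0}(0) = (M)_c, where c = d−1−i. Induction on i ≥ 1 gives

$$Q_{i,0}(t)\le3\Gamma_d\sum_{l=0}^{i-1}(M)_{c+l}\,\frac{t^l}{l!}.$$

Apply (9) with A empty and t = 1. For c ≤ d−2, the total number of faces of codimension c in the zone is at most

$$\frac{2^c}{c!}\,Q_{i,0}(1)\le3\Gamma_d\,2^c\sum_{k=c}^{d-2}\binom Mk\binom kc\le 3\Gamma_d\,2^c\binom{d-2}{c}\,C(M,d-1).$$

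For c = d−1, (9) and (23) give at most $2^d\,\Gamma_d\binom M{d-2}$ faces. Both bounds imply (22), and summation over c gives Γ_d 3^d.

For the last assertion, note that each face of the section C ∩ y^⊥ determines a distinct face of C. For c ≤ d−2, the sections have in total

$$2^c\binom Mc\,C(M-c,d-1-c)$$

faces of codimension c. After division by C(M,d−1), this tends to $2^c\binom{d-2}{c}$. These limits sum to 3^{d−2}. ∎

Thus the best constant in the zone theorem, measured per cell of the zone, is (3+o(1))^d.

## V. Generalization and Extreme Patterns

The next theorem allows the population to be much larger than the training set. Cover's model is the case M = N.

**Theorem 3:** Let X be a population of M patterns in general position in E^d. Choose one of its C(M,d) separable dichotomies uniformly. Independently, choose a training set R uniformly among the N-element subsets of X, where 1 ≤ N ≤ M. Then:

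1) every fixed y ≠ 0 is ambiguous with respect to R with probability at most 3Γ_d/N;

2) the expected number of extreme patterns of R is at most 2Γ_d.

*Proof:* Both statements are trivial for N < 2d, so assume N ≥ 2d. Choose z so that X ∪ {z} is in general position. The random cell of X meets z^⊥ with probability

$$\frac{C(M,d-1)}{C(M,d)}\le\frac{d-1}{M-d+1}\le\frac{2d}N. \tag{24}$$

Every other cell cuts one of the hyperplanes w·z = ±1 in a bounded polytope. Assign to the cell the vertex of that polytope which maximizes a fixed generic linear function. At each vertex of the arrangement, only one of the adjacent cells can have its maximum there. The assignment is therefore injective.

There are $2\binom M{d-1}$ vertices, lying on the rays through the vectors ±w_A, and C(M,d) is at least this number. So each vertex is assigned with probability at most its probability under the uniform distribution on vertices. Outside A, the dichotomy agrees with the labels given by its vertex.

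It thus suffices to consider a uniform set A independent of R, and to discard the training patterns that lie in A. Discarding patterns can only increase ambiguity. Given Y = A ∪ R, the set A is uniform among the (d−1)-subsets of Y.

By Theorem 1, y is ambiguous with respect to Y∖A with probability at most

$$\frac{\Gamma_d}{|Y|-d+2}\le\frac{2\Gamma_d}{N}.$$

Adding (24) proves 1).

For 2), apply Theorem 1 to Y∖{x}, with x as the test pattern. The probability that x lies outside A and is ambiguous with respect to Y∖(A ∪ {x}) is at most

$$\frac{|Y|-d+1}{|Y|}\cdot\frac{\Gamma_d}{|Y|-d+1}=\frac{\Gamma_d}{|Y|}.$$

These patterns contribute at most Γ_d to the expectation. The patterns of A contribute at most d−1, and the cells counted in (24) contribute at most 2d. The total is at most 2Γ_d. ∎

The proof shows that a random dichotomy of a large population is essentially a hyperplane through d−1 random patterns. This suggests the form of the result for an infinite population.

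**Theorem 4:** Let μ be a probability measure on E^d under which every hyperplane through the origin has measure zero. Let the teacher w be a normal to d−1 independent patterns drawn from μ, with its sign chosen at random. Let the training set consist of N further independent patterns from μ, labeled by w. Then:

1) every fixed y ≠ 0 is ambiguous with probability at most Γ_d/(N+1);

2) the expected number of extreme patterns is at most Γ_d;

3) for every fixed y ≠ 0 and every ε > 0, with probability at least 1−4Γ_d ε over the teacher, no weight vector of error at most ε under μ gives y the sign opposite to the teacher's.

*Proof:* The N+d−1 patterns are exchangeable and are almost surely in general position. Hence 1) follows from Theorem 1.

By 1), each training pattern is ambiguous with respect to the other N−1 with probability at most Γ_d/N. Summing over the training set gives 2).

For 3), take N = ⌊1/(2ε)⌋. Suppose that, for a given teacher, some vector of error at most ε reverses y. That vector is consistent with the training set with probability at least 1/2, and y is then ambiguous. By 1), such teachers have probability at most 2Γ_d/(N+1) ≤ 4Γ_d ε. ∎

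*Remarks:* A pattern that ceases to be extreme never becomes extreme again. A machine may therefore discard it and still retain the exact set of solution vectors. By 2), the expected number of patterns the machine holds is at most Γ_d at every stage of an unlimited training sequence.

The test pattern in 1) need not come from the training distribution. It may be chosen by an adversary who knows μ but not the teacher or the sample.

All the statements apply to the φ-surfaces of [1] with d degrees of freedom, provided the hypotheses hold for the measurement vectors φ(x).

## VI. An Example

Let d ≥ 3, and let x(θ) = (1, θ, …, θ^{d−1}) with θ uniform on [0,1]. Weight vectors are then polynomials of degree less than d. A labeling is separable exactly when it has at most d−1 changes of sign. The teacher of Theorem 4 has d−1 independent uniform roots.

The N training points divide [0,1] into N+1 intervals. Suppose that two roots fall in the same interval. The labels then have at most d−3 changes of sign. Reversing one label, or inserting a new point with either label, adds at most two changes. So every training pattern is extreme, and every new pattern on the curve is ambiguous.

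All interleavings of the roots and the training points are equally likely. This event therefore has probability

$$1-\binom{N+1}{d-1}\Big/\binom{N+d-1}{d-1}\ \ge\ 1-\exp\Big(-\frac{(d-1)(d-2)}{N+d}\Big). \tag{25}$$

As N → ∞, the expected number of extreme patterns is thus at least (d−1)(d−2) − o(1). Hence Γ_d cannot be replaced by any smaller number in Theorem 1 or in parts 1) and 2) of Theorem 4. For N = o(d²) and d → ∞, a new pattern is ambiguous with probability tending to 1. This includes sample sizes far above the capacity 2d.

The example also shows why an average over teachers is necessary. For the teacher w = (1, 0, …, 0), all N patterns are extreme, however large N may be.

## VII. Conclusions

Cover's conclusions on ambiguity and finite storage remain valid when the teacher is drawn at random before the sample, for every population in general position. The constant 2d does not remain valid. In the worst case it must be replaced by a quantity between (d−1)(d−2) and e^{O(√d)}. The upper bound comes from a zone theorem whose constant has the correct exponential rate in the dimension.

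The upper bound falls short of being polynomial, and the two estimates combined in Section III balance at √d. I expect the true order to be d², as in the example, but have not proved it.
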